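\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Kbar}{\overline{\mathcal{K}}_+}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\mplus}{\mathbf{m}_+}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{On Free Divisibility in Cauchy-Stieltjes Kernel Families}
\author{Claude}
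\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which free convolution powers exist for the members of a
Cauchy-Stieltjes kernel family generated by a law with support bounded from
above. When this law is freely infinitely divisible, we bound the
Belinschi--Nica divisibility indicator of each member from below, and give
conditions under which the bound is attained. For a steep generating law, we
prove that the first extension of the family consists of freely infinitely
divisible laws if and only if the generating law is freely infinitely
divisible without positive jumps. Steepness cannot be dropped. In the absence
of positive jumps we also compute the free L\'evy measures of the members and
of their iterates.
\end{abstract}

\maketitle

\section{Introduction}

Bryc, Fakhfakh and Hassairi \cite{BFH} studied two features that separate
Cauchy-Stieltjes Kernel (CSK) families from exponential families. A member of a
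CSK family usually generates a new family, and the domain of means can often be
enlarged by adding an atom. The first feature raises a question whose classical
version is trivial. All members of a natural exponential family admit the same
convolution powers, so they are infinitely divisible together. Which free
convolution powers does a member of a CSK family admit, and when does it inherit
free infinite divisibility from the generating measure?

Let the generating measure be freely infinitely divisible (FID), with support
bounded from above and with pseudo-variance function $\V$. Let $b$ be the
supremum of its jumps, where a semicircular part counts as a jump of size $0$.
Theorem \ref{T:ind} shows that the member with mean $m$ has free convolution
powers of every positive order
\[
s\ge b\,\frac{m}{\V(m)}.
\]
Under an explicit condition, which is met by all large free convolution powers
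of the generating measure, $b$ cannot be replaced by a smaller constant. This
leads to Theorem \ref{T:char}: for a steep generating measure, the first
extension of the family consists of FID laws exactly when that measure is FID
with $b\le0$. Steepness follows from the analyticity assumption under which the
extensions are constructed in \cite{BFH}. For $b\le 0$, Theorem \ref{T:levy}
gives the free L\'evy measure of each member, including the members with an
added atom, up to the first zero of $\V(m)/m$. These members again have no
positive jumps, so the result can be iterated.

Free convolution powers of the \emph{generating} measure are treated in
\cite{Bryc,BH,BFM} and in the survey \cite{F}. For the members, the closest
results known to us are the computations in \cite[Section 2]{BFH}, which give
quadratic variance functions in the semicircle and Marchenko--Pastur cases.
Other operations that preserve the laws of free subordinators appear in
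\cite{AHS}. Free infinite divisibility of particular densities with factors
$(t+x)^{-\gamma}$ is proved in \cite{H14,H16} by a univalence method, which we
use only in Example \ref{Ex:nonsteep}. The divisibility indicator was introduced
in \cite{BN}, and its values for special laws are found in \cite{BN,AH,H14}.
Remark \ref{R:sub} describes the link with subordination distributions.

We now fix notation. The generating measure $\nu$ is always a non-degenerate
probability measure with $A=\sup\supp\nu<\infty$. For $\mu$ in the set $\calM$
of probability measures on $\R$, put
\[
G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad
E_\mu(z)=z-F_\mu(z).
\]
For $c>A$, the probability measure $F_\nu(c)(c-x)^{-1}\nu(dx)$ has mean
$m=E_\nu(c)$. The map $c\mapsto m$ is a decreasing bijection of $(A,\infty)$
onto an interval $(m_0,\mplus)$. The pseudo-variance function is determined by
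\begin{equation}\label{param}
\omega:=\frac{\V(m)}{m}=F_\nu(c),\qquad c=m+\frac{\V(m)}m,
\end{equation}
where the quotient is extended by continuity at $m=0$. The measures
\begin{equation}\label{Qm}
Q_m(dx)=\frac{\omega}{c-x}\,\nu(dx),\qquad m_0<m<\mplus,
\end{equation}
form the family $\Kbar(\nu)$, called the first extension in
\cite[Section 3]{BFH}. When $A\ge0$ it is the usual one-sided CSK family with
kernel $1/(1-\theta x)$, $\theta=1/c$. The second extension
\cite[Section 4]{BFH} continues $\V$ analytically past $\mplus$. With
$\omega=\V(m)/m$ and $c=m+\omega$, its members are
\begin{equation}\label{Qbar}
\Qbar_m(dx)=\frac{\omega}{c-x}\,\nu(dx)+\bigl(1-\omega G_\nu(c)\bigr)\delta_c(dx).
\end{equation}
For $m<\mplus$ we have $\Qbar_m=Q_m$.

An identity holds \emph{near infinity} if it holds in a truncated cone
$\{\im z>\max(|\re z|,R)\}$. By the identity theorem, such identities are
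preserved by analytic substitutions that are $z+o(z)$ as $z\to\infty$
nontangentially, such as $F_\mu$. The Voiculescu transform
$\phi_\mu(\zeta)=F_\mu^{-1}(\zeta)-\zeta$ is defined near infinity, and
$\phi_\mu\circ F_\mu=E_\mu$ there. The free power $\mu^{\boxplus s}$, which
always exists for $s\ge1$, has Voiculescu transform $s\phi_\mu$. The Boolean
power is defined by $E_{\mu^{\uplus s}}=sE_\mu$. Following \cite{BN}, let
\[
\B_t(\mu)=\bigl(\mu^{\boxplus(1+t)}\bigr)^{\uplus 1/(1+t)},\qquad
\ind(\mu)=\sup\{t\ge0:\ \mu\in\B_t(\calM)\}.
\]
Finally, let $\calE$ be the set of analytic functions $E$ on the upper
half-plane $\C^+$ with $\im E\le0$ and $E(iy)/y\to0$ as $y\to\infty$. We use the
following known facts.

\begin{proposition}\label{P:known}
\begin{enumerate}
\item[(i)] \cite{BV} The set $\calE$ equals $\{E_\mu:\mu\in\calM\}$. It also
equals the set of analytic continuations of Voiculescu transforms of FID laws,
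and the set of functions
\begin{equation}\label{LK}
\phi(\zeta)=\gamma+\int\Bigl(\frac1{\zeta-x}+\frac{x}{1+x^2}\Bigr)\rho(dx),
\end{equation}
where $\gamma\in\R$ and $\rho$ is a positive measure with
$\int(1+x^2)^{-1}\rho(dx)<\infty$.
\item[(ii)] \cite{BV}, \cite[Theorem 3.8]{BT} A weak limit of FID laws is FID.
The Voiculescu transforms then converge on $\C^+$, and the measures
$(1+x^2)^{-1}\rho(dx)$ converge weakly.
\item[(iii)] \cite{BN} The maps $\B_t$ form a semigroup, so their ranges
decrease with $t$. A law $\mu$ is FID if and only if $\ind(\mu)\ge1$.
\end{enumerate}
\end{proposition}

When $\nu$ is FID, we write $\phi=\phi_\nu$ in the form \eqref{LK} and set
\[
K(\zeta)=\zeta+\phi(\zeta),\qquad b=\sup\supp\rho,\qquad b_+=\max\{b,0\}.
\]
Then $K(F_\nu(z))=z$ on $\C^+$. In the decomposition
$\rho(dx)=\sigma^2\delta_0(dx)+x^2\Pi(dx)$, the number $\sigma^2$ is the
semicircular part and $\Pi$ is the free L\'evy measure. We say that $\nu$ has
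\emph{no positive jumps} if $\Pi((0,\infty))=0$, that is, if $b\le0$.

\section{Convolution powers in a CSK family}

\subsection{Example: Marchenko--Pastur CSK families}
One case can be settled from known formulas. The centered Marchenko--Pastur law
with $\V(m)=1+am$ has $\rho=\delta_a$. By \cite[Section 2.3]{BFH}, the family
generated by $Q_m$ has a quadratic variance function with leading coefficient
\[
\kappa=-\frac{am}{1+am}=-a\,\frac{m}{\V(m)}.
\]
Such a quadratic is a variance function if and only if $\kappa\ge-1$, and it
corresponds to an FID law if and only if $\kappa\ge0$; see
\cite[Theorem 1.4]{BFM}. Taking the power of order $s$ replaces $\kappa$ by
$\kappa/s$. So $Q_m$ is FID when $a\le0$. When $a>0$, its power of order $s$
exists exactly for $s\ge am/\V(m)$. We will see that for a general FID law the
role of $a$ is played by $b$.

\subsection{General approach}
We first describe the family in terms of $K$. If $b<\infty$, then
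\begin{equation}\label{Kprime}
K'(\omega)=1-\int\frac{\rho(dx)}{(\omega-x)^2}
\end{equation}
increases strictly to $1$ on $(b,\infty)$. Put
$\omega_*=\inf\{\omega>b_+:K'(\omega)>0\}$. The next lemma is known in
substance, compare \cite{Hu}, and we include a short proof.

\begin{lemma}\label{L:edge}
A non-degenerate FID law $\nu$ has support bounded from above if and only if
$b<\infty$. In that case
\[
A=K(\omega_*+)=\inf_{\omega>b_+}K(\omega),
\]
and $F_\nu$ maps $(A,\infty)$ onto $(\omega_*,\infty)$, with inverse $K$.
\end{lemma}

\begin{proof}
Suppose $A<\infty$. On $(A,\infty)$ the function $F_\nu$ is analytic and
positive, with positive derivative. Since $K\circ F_\nu$ is the identity on
$\C^+$, the function $K$ continues across $(F_\nu(A+),\infty)$ as the real
increasing inverse of $F_\nu$. By Stieltjes inversion, $b\le F_\nu(A+)$. Hence
$\omega_*\le F_\nu(A+)$ and $K(\omega_*+)\le A$.

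Suppose $b<\infty$. On the quadrant $\{\re\zeta>\omega_*,\ \im\zeta>0\}$,
\[
\im K(\zeta)=\im\zeta\,\Bigl(1-\int\frac{\rho(dx)}{|\zeta-x|^2}\Bigr)
\ge K'(\re\zeta)\im\zeta>0.
\]
The quadrant meets every truncated cone, so $F_\nu(K(\zeta))=\zeta$ throughout
it. Thus $F_\nu$ continues across $(K(\omega_*+),\infty)$ with positive values,
and $\nu$ has no mass on this interval. This gives $A\le K(\omega_*+)$. The
remaining claims follow because $K$ decreases on $(b_+,\omega_*]$ and increases
strictly afterwards.
\end{proof}

By \eqref{param} and the lemma,
\begin{equation}\label{mc}
m=\phi(\omega),\qquad c=K(\omega)
\end{equation}
for $\omega>\omega_*$. Since $\phi'<0$ on $(b_+,\infty)$, the inverse of $\phi$
continues $\V(m)/m$ analytically to $(m_0,m^*)$, where
\[
m^*=m^*(\nu)=\lim_{\omega\downarrow b_+}\phi(\omega)\in[\mplus,\infty].
\]
If $b_+<\omega\le\omega_*$, then $c=K(\omega)\ge A$ and
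$\omega G_\nu(c)\le\omega/\omega_*\le1$. So \eqref{Qbar} is a probability
measure for every $m\in(m_0,m^*)$. It satisfies
\begin{equation}\label{bias}
(c-x)\,\Qbar_m(dx)=\omega\,\nu(dx),
\end{equation}
and therefore has mean $m$. When $b\le0$, the quotient $\V(m)/m$ decreases to
$0$ as $m\uparrow m^*$. The extension in \cite{BFH} sometimes goes beyond $m^*$,
and we make no claim about that range.

\begin{theorem}\label{T:ind}
Let $\nu$ be a non-degenerate FID law with support bounded from above.
\begin{enumerate}
\item[(i)] For every $m\in(m_0,m^*)$,
\begin{equation}\label{main}
\ind(\Qbar_m)\ge1-b\,\frac{m}{\V(m)},
\end{equation}
and $\Qbar_m^{\boxplus s}$ exists for every positive $s\ge bm/\V(m)$.
\item[(ii)] Equality holds in \eqref{main} if $m+\V(m)/m=K(b+)$.
\item[(iii)] If $A<K(b+)\le\infty$, then
\begin{equation}\label{sup}
b=\sup_{m_0<m<\mplus}\frac{\V(m)}{m}\bigl(1-\ind(Q_m)\bigr).
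\end{equation}
For every $\nu$ as above, the law $\nu^{\boxplus t}$ satisfies this hypothesis
for all large $t$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{T:ind}}
We use the following form of the definition of $\B_t$, which is implicit in
\cite{BN}.

\begin{lemma}\label{L:Bt}
Let $\lambda\in\calM$ and $s\le1$. Then $\lambda\in\B_{1-s}(\calM)$ if and only
if there is $E\in\calE$ with
\begin{equation}\label{crit}
E\bigl(F_\lambda(z)+sE_\lambda(z)\bigr)=E_\lambda(z)\quad\text{near infinity}.
\end{equation}
For $0<s\le1$ this is also equivalent to the existence of
$\lambda^{\boxplus s}$.
\end{lemma}

\begin{proof}
Let $t=1-s$ and $\mu\in\calM$. Near infinity, the inverse of
$F_{\mu^{\boxplus(1+t)}}$ sends $F_\mu(v)$ to
$F_\mu(v)+(1+t)E_\mu(v)=v+tE_\mu(v)$. Hence
\[
E_{\B_t(\mu)}\bigl(v+tE_\mu(v)\bigr)=E_\mu(v).
\]
So $\lambda=\B_t(\mu)$ exactly when $v\mapsto v+tE_\mu(v)$ and
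$z\mapsto z-tE_\lambda(z)$ are mutually inverse near infinity and carry
$E_\lambda$ and $E_\mu$ into each other. As
$z-tE_\lambda=F_\lambda+sE_\lambda$, this is \eqref{crit} with $E=E_\mu$.

For $s>0$, the equality $\mu=\lambda^{\boxplus s}$ means that
$F_\mu(y+s\phi_\lambda(y))=y$ near infinity. Substituting $y=F_\lambda(z)$ turns
this into \eqref{crit} with $E=E_\mu/s$. Both claims now follow from
Proposition \ref{P:known}(i).
\end{proof}

Fix $\omega>b_+$, let $m$ and $c$ be given by \eqref{mc}, and write
$Q=\Qbar_m$. Define
\begin{equation}\label{D}
\eta(dx)=\frac{\rho(dx)}{\omega-x},\qquad
D(\zeta)=\int\frac{\eta(dx)}{\zeta-x}
=\frac{\phi(\zeta)-m}{\omega-\zeta}
=1-\frac{c-K(\zeta)}{\omega-\zeta}.
\end{equation}
Here $\int(1+|x|)^{-1}\eta(dx)<\infty$, so $D(\zeta)\to0$ as $\zeta\to\infty$
nontangentially or along the positive axis. For real $\beta$ let
\begin{equation}\label{J}
J_\beta(\zeta)=\zeta-(\zeta-\beta)D(\zeta).
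\end{equation}
Since $-(\zeta-\beta)/(\zeta-x)=-1+(\beta-x)/(\zeta-x)$, we have
\begin{equation}\label{imJ}
\im J_\beta(\zeta)
=\im\zeta\,\Bigl(1-\int\frac{\beta-x}{|\zeta-x|^2}\,\eta(dx)\Bigr).
\end{equation}

\begin{proposition}\label{P:key}
For $z\in\C^+$ and $\zeta=F_\nu(z)$,
\begin{equation}\label{key}
F_Q(z)=J_0(\zeta),\qquad E_Q(z)=m+\omega D(\zeta).
\end{equation}
For $\beta\le\omega$, we have $Q\in\B_{1-\beta/\omega}(\calM)$ if and only if
there is $L\in\calE$ with
\begin{equation}\label{LJ}
L(J_\beta(\zeta))=D(\zeta)\quad\text{near infinity}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{bias}, $\omega G_\nu(z)=1+(c-z)G_Q(z)$. Since $z=K(\zeta)$,
\[
F_Q(z)=\zeta\,\frac{c-K(\zeta)}{\omega-\zeta}=\zeta\,(1-D(\zeta)),\qquad
E_Q(z)=\phi(\zeta)+\zeta D(\zeta)=m+\omega D(\zeta).
\]
For $s=\beta/\omega$ this gives $F_Q(z)+sE_Q(z)=J_\beta(\zeta)+sm$. Now apply
Lemma \ref{L:Bt}, with $E$ and $L$ related by $E(v+sm)=m+\omega L(v)$.
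\end{proof}

The next lemma is the source of all our upper bounds on the indicator. It
requires no regularity of $\eta$ near $b$.

\begin{lemma}\label{L:obs}
Let $\eta$ be any non-zero positive measure with
$\int(1+|x|)^{-1}\eta(dx)<\infty$ and $b=\sup\supp\eta<\infty$. Let $D$ be its
Cauchy transform, let $\beta<b$, and define $J_\beta$ by \eqref{J}. If
\begin{equation}\label{obs}
D(b+)\ge1\qquad\text{and}\qquad
I(\beta):=\int_{(-\infty,\beta)}\frac{\beta-x}{(b-x)^2}\,\eta(dx)<1,
\end{equation}
then no $L\in\calE$ satisfies \eqref{LJ}.
\end{lemma}

\begin{proof}
Suppose that $L$ exists, and write $J=J_\beta$. By dominated convergence, the
second inequality in \eqref{obs} remains true with $b$ replaced by some
$b'\in(\beta,b)$. On the quadrant $U=\{\re\zeta>b',\ \im\zeta>0\}$ we then have
\begin{equation}\label{small}
\int\frac{(\beta-x)^+}{|\zeta-x|^2}\,\eta(dx)<1.
\end{equation}
By \eqref{imJ}, $J$ maps $U$ into $\C^+$. Hence $L\circ J=D$ on all of $U$.

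On $(b,\infty)$ the function $D$ decreases strictly from $D(b+)\ge1$ to $0$. Let
$\zeta_0\ge b$ be the point with $D(\zeta_0+)=1$. The formula
\begin{equation}\label{factor}
J(\zeta)-\beta=(\zeta-\beta)(1-D(\zeta))
\end{equation}
shows that $J$ maps $(\zeta_0,\infty)$ onto $(\beta,\infty)$, with positive
derivative. Therefore $L$ continues analytically across $(\beta,\infty)$ as the
real function $D\circ J^{-1}$, with $L(\beta+)=1$ and $L(+\infty)=0$.

Let $\lambda$ be the measure in the representation \eqref{LK} of $L$. By
Stieltjes inversion it is carried by $(-\infty,\beta]$. For $\beta<v<v'$,
\[
L(v)-L(v')=\int\frac{v'-v}{(v-x)(v'-x)}\,\lambda(dx).
\]
Letting $v'\to\infty$ gives $L(v)=\int(v-x)^{-1}\lambda(dx)$, by monotone
convergence. Letting $v\downarrow\beta$ then shows that $\lambda(\{\beta\})=0$
and that $\mu(dx)=(\beta-x)^{-1}\lambda(dx)$ is a probability measure. Its
Cauchy transform is
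\[
G_\mu(v)=\frac{1-L(v)}{v-\beta}.
\]
With \eqref{factor}, this yields $F_\mu(J(\zeta))=\zeta-\beta$ on $U$.

Since $\im F_\mu(v)\ge\im v$, we conclude that $\im J(\zeta)\le\im\zeta$ on $U$.
By \eqref{imJ} and \eqref{small},
\[
\int\frac{(x-\beta)^+}{|\zeta-x|^2}\,\eta(dx)
\le\int\frac{(\beta-x)^+}{|\zeta-x|^2}\,\eta(dx)<1,\qquad\zeta\in U.
\]
So the Poisson integral of $(x-\beta)^+\eta(dx)$ tends to $0$ as
$\im\zeta\downarrow0$, uniformly for $\re\zeta>b'$. Thus $\eta((b',\infty))=0$,
which contradicts $b\in\supp\eta$.
\end{proof}

\subsubsection*{Conclusion of the proof}
(i) By \eqref{imJ}, the function $J_b(\zeta)-\zeta$ belongs to $\calE$. So it is
the Voiculescu transform of an FID law $\tau$, possibly degenerate, and
$F_\tau(J_b(\zeta))=\zeta$ near infinity. The function $L=D\circ F_\tau$ is in
$\calE$ and satisfies \eqref{LJ} with $\beta=b$. Hence
$Q\in\B_{1-b/\omega}(\calM)$, which gives \eqref{main}. The statement about
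powers follows from Lemma \ref{L:Bt}.

(ii) If $c=K(b+)$, then \eqref{D} gives $D(b+)=\int(b-x)^{-1}\eta(dx)=1$. For
each $\beta<b$ we have $(\beta-x)^+<b-x$ for $\eta$-almost all $x$, so
$I(\beta)<1$. By Lemma \ref{L:obs} and Proposition \ref{P:key},
$\ind(Q)\le1-\beta/\omega$. Now let $\beta\uparrow b$.

(iii) By (i), the supremum is at most $b$. If $A<K(b+)<\infty$, then $c=K(b+)$
corresponds to some $m\in(m_0,\mplus)$, and (ii) applies. If $K(b+)=\infty$,
then $D(b+)=\infty$ for every $\omega$. For fixed $\beta<b$, dominated
convergence gives
\[
I(\beta)=\int_{(-\infty,\beta)}\frac{(\beta-x)\,\rho(dx)}{(b-x)^2(\omega-x)}
\longrightarrow0\qquad(\omega\to\infty).
\]
So $\omega(1-\ind(Q))\ge\beta$ for all large $\omega$, and \eqref{sup} follows.

For the last claim, fix $\omega_1>b_+$. The law $\nu^{\boxplus t}$ has the same
$b$, and its function $K$ is $K_t(\zeta)=\zeta+t\phi(\zeta)$. As
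$\phi(b+)>\phi(\omega_1)$, we have $K_t(b+)>K_t(\omega_1)$ for large $t$. By
Lemma \ref{L:edge}, $K_t(\omega_1)\ge\sup\supp\nu^{\boxplus t}$. \qed

\subsection{Applications}
In both examples below the members generate families with rational variance
functions, computed in \cite[Section 2.3]{BFH}.

\begin{example}\label{Ex:Meixner}
The free Meixner law with $\V(m)=1+am+\kappa m^2$, $\kappa>0$, is FID. Its
measure $\rho$ is the semicircle law with mean $a$ and variance $\kappa$. So
$b=a+2\sqrt\kappa$, and for $0<m<m^*$,
\[
\ind(\Qbar_m)\ge\frac{(1-\sqrt\kappa\,m)^2}{1+am+\kappa m^2}.
\]
Take $\V(m)=1+m^2$. Then $K(b+)=3$ and $c=2m+1/m$, so equality holds at $m=1/2$.
Thus $\ind(Q_{1/2})=1/5$, and $Q_{1/2}^{\boxplus s}$ exists exactly for
$s\ge4/5$.
\end{example}

\begin{example}
The inverse semicircle law with $\V(m)=m^3$ has $\phi(\zeta)=-\sqrt\zeta$, so
$b=m^*=0$. Hence $\Qbar_m$ is FID for all $m<0$, including the range
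$-1/2<m<0$ where it has an atom. Since $K(0+)=0$ and $c=m+m^2$, we get
$\ind(Q_{-1})=1$.
\end{example}

\section{CSK families of freely infinitely divisible laws}

By Theorem \ref{T:ind}, an FID law without positive jumps passes free infinite
divisibility to all members of its family. We begin with an example showing that
the converse needs a hypothesis.

\begin{example}\label{Ex:nonsteep}
Let
\[
\nu(dx)=\frac{8}{3\pi}\,\frac{|x|^{3/2}}{(1-x)^3}\,1_{(-\infty,0)}(x)\,dx.
\]
Stieltjes inversion shows that $G_\nu(z)=(u+\frac13)/(u+1)^3$, where
$u=\sqrt z$. Let $Q$ be the member with $c=a^2$, $a>0$. From
$\omega G_\nu=1+(c-z)G_Q$ we obtain $F_Q(z)=f(u)$, where
\[
f(u)=\frac{(u+1)^3(u+a)}{u^2+(a+3)u+q},\qquad q=\frac{a(a+3)}{3a+1}.
\]
Differentiation gives
\[
f'(u)=\frac{2u(u+1)^2\bigl(u^2+2(a+2)u+a(a+2)+2q\bigr)}{(u^2+(a+3)u+q)^2}.
\]
The last factor in the numerator has discriminant $16(a+1)^2/(3a+1)>0$. So all
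critical values of $f$ lie in $\R\cup\{\infty\}$, and the inverse branch
$u(y)=\sqrt{F_Q^{-1}(y)}$ continues to an injective analytic function on $\C^+$.
It takes no real value, so it maps $\C^+$ into $\C^+$. Therefore $F_Q^{-1}=u^2$
is univalent on $\C^+$. A law with this property is FID, see
\cite[Definition 2.5 and Lemma 2.7]{H14}.

So every member of $\Kbar(\nu)$ is FID, and so is their limit $\nu$. But
$\int x^{-2}\nu(dx)<\infty$, and the implication (a)$\Rightarrow$(b) below shows
that $\nu$ has positive jumps.
\end{example}

We call $\nu$ \emph{steep} if
\[
\int\frac{\nu(dx)}{(A-x)^2}=\infty.
\]
This holds, for instance, if $\nu$ has an atom at $A$ or a density that vanishes
like a square root there.

\begin{theorem}\label{T:char}
For a non-degenerate probability measure $\nu$ with support bounded from above,
the following are equivalent.
\begin{enumerate}
\item[(a)] The law $\nu$ is FID and has no positive jumps.
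\item[(b)] The law $\nu$ is steep, and every member of $\Kbar(\nu)$ is FID.
\item[(c)] For each integer $n\ge1$, every member of $\Kbar(\nu^{\boxplus n})$
is FID.
\end{enumerate}
Moreover, $\nu$ is steep whenever $\V$ continues analytically across $\mplus$.
\end{theorem}

\begin{proof}
As $c\to\infty$, the density in \eqref{Qm} tends to $1$, so $Q_m\to\nu$ weakly.
Thus each of the three conditions implies that $\nu$ is FID. In that case Lemma
\ref{L:edge} gives, for $\omega>\omega_*$ and $c=K(\omega)$,
\[
\int\frac{\nu(dx)}{(c-x)^2}=-G_\nu'(c)=\frac{1}{\omega^2K'(\omega)}.
\]
So $\nu$ is steep if and only if $\omega_*=0$ or $K'(\omega_*+)=0$. When $b\le0$
one of these always holds. When $b>0$, steepness is equivalent to $K'(b+)\le0$.

(a)$\Rightarrow$(b), (c). We have just seen that $\nu$ is steep. The rest is
Theorem \ref{T:ind}(i), applied to $\nu^{\boxplus n}$.

(b)$\Rightarrow$(a). Suppose that $b>0$, so that $K'(b+)\le0$. If $K'(b+)<0$,
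then $K(b+)>A$ by Lemma \ref{L:edge}. By \eqref{sup}, some member has indicator
less than $1$, a contradiction.

If $K'(b+)=0$, then $\omega_*=b$ and $\int(b-x)^{-2}\rho(dx)=1$. As
$\omega\downarrow b$, the members converge weakly to the probability measure
$Q(dx)=b(A-x)^{-1}\nu(dx)$, which is therefore FID. By dominated convergence,
\eqref{key} holds for $Q$ with $\omega=b$, $m=A-b$ and
$\eta(dx)=(b-x)^{-1}\rho(dx)$. Hence $L=(\phi_Q-m)/b$ belongs to $\calE$ and
satisfies \eqref{LJ} with $\beta=0$. But $D(b+)=\int(b-x)^{-1}\eta(dx)=1$, and
consequently $I(0)<1$. This contradicts Lemma \ref{L:obs}.

(c)$\Rightarrow$(a). Suppose that $b>0$. The power $\nu^{\boxplus n}$ has
$n\rho$ in place of $\rho$, so by \eqref{Kprime} it is steep for large $n$. Then
it satisfies (b), which forces $b\le0$.

For the last statement, let $\nu$ be arbitrary, and suppose that $\V$ is
analytic at $\mplus$ while $\nu$ is not steep. Then $F_\nu(A+)>0$ and
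$F_\nu'(A+)<\infty$. The function $c(m)=m+\V(m)/m$ tends to $A$ as
$m\uparrow\mplus$, so it is analytic at $\mplus$ even if $\mplus=0$. Letting
$m\uparrow\mplus$ in $c'(m)\bigl(1-F_\nu'(c(m))\bigr)=1$ shows that
$c'(\mplus)\ne0$. The local inverse of $c(\cdot)$ then continues $E_\nu$ to a
disc around $A$, with real values on the real axis. As $F_\nu(A+)>0$, the same
is true of $G_\nu$. This contradicts $A\in\supp\nu$.
\end{proof}

For instance, the free Meixner law of Example \ref{Ex:Meixner} generates a
family of FID laws if and only if $a\le-2\sqrt\kappa$. For two-sided families we
obtain a characterization of the semicircle law.

\begin{corollary}
Let $\nu$ be non-degenerate and compactly supported, and suppose that $\nu$ and
its reflection are steep. The normalized measures $|c-x|^{-1}\nu(dx)$ are FID
for all real $c$ outside the convex hull of $\supp\nu$ if and only if $\nu$ is a
semicircle law.
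\end{corollary}

\begin{proof}
By Theorem \ref{T:char}, applied to $\nu$ and to its reflection, the condition
says that $\nu$ is FID and that $\rho$ is carried by $\{0\}$.
\end{proof}

\section{Free L\'evy measures of iterated CSK families}

In an exponential family, the L\'evy measure of a member is obtained by
multiplying the original one by $e^{\theta x}$. In a CSK family new jumps can
appear. The standard semicircle law has $\Pi=0$, while for each $m>0$ the law
$\Qbar_m$ is a Marchenko--Pastur law, see \cite[Example 3.1]{BFH}, with free
L\'evy measure $m^{-2}\delta_{-m}$. The general rule is as follows.

\begin{theorem}\label{T:levy}
Let $\nu$ be a non-degenerate FID law without positive jumps. Let
$m\in(m_0,m^*)$ and $\omega=\V(m)/m$. There is an FID law $\tau$ on
$(-\infty,0]$ with
\begin{equation}\label{tau}
\phi_\tau(\zeta)=-\frac{\sigma^2}{\omega}
+\int\frac{\zeta x}{\zeta-x}\,\frac{|x|}{\omega+|x|}\,\Pi(dx).
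\end{equation}
The law $\Qbar_m$ is FID, it has no semicircular part, and its free L\'evy
measure is
\begin{equation}\label{PiQ}
\frac{\omega}{|x|}\,1_{(-\infty,0)}(x)\,\tau(dx).
\end{equation}
In particular, $\Qbar_m$ has no positive jumps. Moreover,
\begin{equation}\label{mstar}
m^*(\Qbar_m)=\min\Bigl\{m^*(\nu),\ m+\frac{\V(m)}m\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{tau} equals $-\zeta D(\zeta)=J_0(\zeta)-\zeta$. It
belongs to $\calE$ by \eqref{imJ}, so $\tau$ exists. If $\Pi=0$, then
$\tau=\delta_{-\sigma^2/\omega}$. Otherwise Lemma \ref{L:edge} gives
$\sup\supp\tau=\inf_{\zeta>0}J_0(\zeta)\le0$.

Write $Q=\Qbar_m$. For $y\in\C^+$ and $\zeta=F_\tau(y)$ we have
$y=\zeta(1-D(\zeta))$, that is, $D(\zeta)=1-yG_\tau(y)$. So \eqref{key} gives,
first near infinity and then by continuation on $\C^+$,
\begin{equation}\label{phiQ}
\phi_Q(y)=m+\omega D(F_\tau(y))=m+\omega\int\frac{|x|}{y-x}\,\tau(dx).
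\end{equation}
This has the form \eqref{LK} with the measure $\omega|x|\tau(dx)$, which has no
atom at $0$. Formula \eqref{PiQ} follows.

Let $\zeta_0=\inf\{\zeta>0:D(\zeta)<1\}$. The function $J_0$ is non-positive on
$(0,\zeta_0]$, and it maps $(\zeta_0,\infty)$ increasingly onto $(0,\infty)$.
Hence $F_\tau(0+)=\zeta_0$, and
\[
m^*(Q)=\phi_Q(0+)=m+\omega D(\zeta_0+)=m+\omega\min\{D(0+),1\}.
\]
By \eqref{D}, $\omega D(0+)=m^*(\nu)-m$. This proves \eqref{mstar}.
\end{proof}

\begin{remark}\label{R:sub}
Let $\tau'$ be the FID law with Voiculescu transform $m+\omega D$. Its free
L\'evy measure is $(1-x/\omega)^{-1}\Pi(dx)$, so $\tau'$ is the literal analogue
of the classical tilted law. We have $\nu=\tau\boxplus\tau'$ and
$F_\nu=F_\tau\circ F_Q$. Thus $\Qbar_m$ is a subordination distribution in the
sense of Lenczewski \cite{L} and Nica \cite{N}. Once this is recognized, the
first equality in \eqref{phiQ} is an instance of the known composition formula
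for such distributions, see \cite{N}. Compositions of reciprocal Cauchy
transforms also link free infinite divisibility to bias transforms in \cite{GK}.
\end{remark}

\subsection{Finitely many iterations}
Let $\nu_0=\nu$ be as in Theorem \ref{T:levy}. Choose any positive numbers
$\omega_1,\omega_2,\dots$, and let $\nu_k$ be the law \eqref{Qbar} built from
$\nu_{k-1}$ with $\omega=\omega_k$. By induction, every $\nu_k$ is FID without
positive jumps. For $k\ge1$ its free L\'evy measure is
$\omega_k|x|^{-1}\tau_k(dx)$ on $(-\infty,0)$, where $\tau_1$ is given by
\eqref{tau}. Inserting this measure into \eqref{tau} shows that $\tau_{k+1}$ is
the compound free Poisson law with free L\'evy measure
\[
\frac{\omega_k}{\omega_{k+1}-x}\,1_{(-\infty,0)}(x)\,\tau_k(dx).
\]

\begin{example}
Start from the standard semicircle law. For every $n$ and all
$a_1,\dots,a_n\in(0,1)$, the law with density proportional to
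\[
\sqrt{4-x^2}\,\prod_{j=1}^n(1+a_j^2-a_jx)^{-1},\qquad|x|<2,
\]
is an $n$-th iterate. So it is FID, and the recursion gives its free L\'evy
measure. The cases $n=1,2$ are the Marchenko--Pastur and free Meixner laws found
in \cite[Section 2.1]{BFH}.
\end{example}

\subsection{Passing to the limit}
Products of Cauchy-Stieltjes kernels approximate the exponential kernel. In this
limit the free L\'evy measure obeys a bound that does not depend on $\nu$.

\begin{theorem}\label{T:exp}
Let $\nu$ be a non-degenerate FID law without positive jumps, let $\theta>0$,
and let $P(dx)=Z^{-1}e^{\theta x}\nu(dx)$ be normalized. Then $P$ is FID with no
semicircular part, and its free L\'evy measure satisfies
\begin{equation}\label{dens}
\Pi_P(dx)\le\frac{1}{\theta x^2}\,1_{(-\infty,0)}(x)\,dx.
\end{equation}
For the standard semicircle law the constant $1/\theta$ cannot be lowered.
\end{theorem}

\begin{proof}
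Write $K_\mu(y)=y+\phi_\mu(y)$ for an FID law $\mu$. Take $n$ with
$c=n/\theta>A$, and let $\nu_k$, $0\le k\le n$, be the normalization of
$(c-x)^{-k}\nu(dx)$. These are iterates as above. By dominated convergence, the
last of them tends weakly to $P$ as $n\to\infty$. By Proposition
\ref{P:known}(ii), $P$ is FID without positive jumps.

Fix $y\in\C^+$. Put $y_n=y$ and $y_{k-1}=F_{\tau_k}(y_k)\in\C^+$. By
\eqref{phiQ} and \eqref{D}, the number $z_n=K_{\nu_k}(y_k)$ does not depend on
$k$, and
\[
y_k=(c-z_n)\,\frac{y_{k-1}}{\omega_k-y_{k-1}}.
\]
Suppose that $\im K_P(y)<0$. Since $z_n\to K_P(y)$, we have $c-z_n\in\C^+$ for
large $n$. The map $\zeta\mapsto\zeta/(\omega_k-\zeta)$ preserves $\C^+$ and
increases the argument. Both factors above lie in $\C^+$, as does their product,
so their arguments in $(0,\pi)$ add. Thus
$\arg y_k\ge\arg y_{k-1}+\arg(c-z_n)$. Summing over $k$ gives
\[
n\arg(1-\theta z_n/n)<\pi.
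\]
In the limit, $-\im K_P(y)\le\pi/\theta$. This is trivially true also when
$\im K_P(y)\ge0$. So $-\im\phi_P(y)\le\pi/\theta+\im y$ on $\C^+$. By Stieltjes
inversion, the measure in \eqref{LK} for $P$ satisfies
$\rho_P(dx)\le\theta^{-1}dx$. This excludes a semicircular part and proves
\eqref{dens}.

Now let $\nu$ be the standard semicircle law. For $u>0$ put $z=u+1/u$ and
\[
g(u)=Z^{-1}\Bigl(\int\frac{e^{\theta x}-e^{\theta z}}{z-x}\,\nu(dx)
+ue^{\theta z}\Bigr).
\]
This function is real analytic on $(0,\infty)$. Since $G_\nu(z)=\min\{u,1/u\}$,
\[
g(u)=G_P(z)+Z^{-1}(u-1/u)^+e^{\theta z}>0.
\]
The identity $K_P(1/g(u))=z$ holds for $u<1$. As $K_P$ is analytic on
$(0,\infty)$, it holds for all $u>0$. Letting $u\to\infty$ gives
$\phi_P(y)\sim\theta^{-1}\log(1/y)$ as $y\downarrow0$. A bound
$\rho_P(dx)\le C\,dx$ would give $\phi_P(y)\le C\log(1/y)+O(1)$ by \eqref{LK}.
Hence $C\ge1/\theta$.
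\end{proof}

\end{document}
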